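# The smallest probability of discrete-time consensus on star boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that repeatedly project conical combinations of their neighbors' states onto a star boundary reach consensus whenever they start in an open half-space. We ask how much more likely than this event consensus must be when the initial directions are random. The answer is: not at all. For $n$ agents in $\mathbb R^d$ with any positive weights on the complete graph, the infimum of the probability of consensus over step sizes and star boundaries is Wendel's number $2^{1-n}\sum_{k<d}\binom{n-1}{k}$. This follows from a freezing theorem that holds on every strongly connected graph. A single analytic, origin-symmetric boundary can keep all agents next to their initial directions forever, for nearly all initial states in which each agent is surrounded by its neighbors. With equal weights, the probability of consensus can tend to zero along boundaries that converge to the Euclidean sphere. In contrast, the equal-weight network reaches consensus almost surely on the unit sphere of every norm.

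## 1 Introduction

When agents average their neighbors' states in a Euclidean space, connectivity guarantees consensus. When the states are confined to a closed surface, the outcome also depends on the initial states, and one asks how likely consensus is. On Euclidean spheres in $\mathbb R^d$, $d\ge3$, the standard gradient flow reaches consensus almost surely on every connected undirected graph (Markdahl et al., 2018). Markdahl (2019) studies gradient flows on other hypersurfaces, and Lipton et al. (2021) analyze the all-to-all flow on the sphere.

Sidorenko and Thunberg (2026a) consider a discrete-time algorithm in which averages are projected radially onto boundaries of star-convex sets. They construct a continuous positive vector $v(X_0)$ such that consensus of directions occurs exactly when $v(X_0)X_0\ne0$. They deduce that initial states in a half-space lead to consensus. Having found no failure in $10^8$ random trials, they suggest that the exceptional set has measure zero.

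The closest further results concern the Euclidean sphere. For $d\ge3$ and symmetric weights with a sufficiently dominant diagonal, almost no trajectory converges to a non-consensus fixed point (Thunberg and Sidorenko, 2026). For $d\in\{2,3\}$ and suitably chosen non-symmetric weights, attracting rotations prevent consensus on an open set (Sidorenko and Thunberg, 2026b). So the exceptional set can have positive measure. These results do not say how large it can be, or what the boundary can do to a prescribed network.

This paper determines how far the choice of boundary can lower the probability of consensus. There are three results.

1. On every strongly connected network with a small step size, one boundary common to all agents freezes nearly all configurations that could be held in place by a central controller choosing all radii at all times (Theorem 1).
2. On the complete graph, with any weights, the infimum of the probability of consensus is exactly the probability of starting in a half-space (Theorem 2). With equal weights, any radial deviation from the Euclidean sphere of order larger than $n^{-1/2}$ suffices to make the probability tend to zero (Corollary 1).
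3. For the same equal-weight network, consensus is almost sure on the unit sphere of every norm, including the $l_p$-spheres for $1\le p\le\infty$ (Theorem 3).

Several ingredients have known antecedents. Geshkovski et al. (2025) combine a hemisphere argument with the formula of Wendel (1962) to bound a clustering probability from below. Our contribution is the matching upper bound. We stabilize a periodic orbit by decentralized periodic gains, in the spirit of Anderson and Moore (1981). We then wait for the trajectory to come close to it, as in Ott et al. (1990). Replacing random inputs by a function of the state is a form of purification (Dvoretzky et al., 1951). Theorem 3 extends the classical monotonicity of the Euclidean order parameter to all norms and uses the invariant-cone argument of stable manifold theory (Shub, 1987).

Section 2 fixes notation and Section 3 states the problem. Section 4 proves freezing for an auxiliary randomized system. Section 5 contains the main results, and Section 6 concludes.

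## 2 Preliminary notation and definitions

### 2.1 Vectors, matrices and graphs

Let $n,d\ge2$. Vectors are rows, and $\|\cdot\|$ is the Euclidean norm, also for tuples of vectors. A family of vectors *positively spans* a space if no nonzero linear functional on that space is nonnegative on the whole family. The all-ones matrix is $\mathbf 1_{n,n}$. A superscript $+$ denotes the value at the next time step.

A *coupling matrix* is a real matrix $B=[b_{ij}]$ whose off-diagonal entries are nonnegative and define a strongly connected directed graph. The neighbors of agent $i$ are $\mathcal N_i=\{j\ne i:b_{ij}>0\}$. The diagonal is arbitrary, so $B$ may be an adjacency matrix or the negative of a Laplacian.

### 2.2 Star boundaries and random directions

A *directional function* is a continuous function $\gamma:\mathbb S^{d-1}\to(0,\infty)$. Its *star boundary* is $\{\gamma(\theta)\theta:\theta\in\mathbb S^{d-1}\}$, and the radial projection onto it is $P_\gamma(x)=\gamma(x/\|x\|)\,x/\|x\|$.

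Let $\mu$ be the uniform probability measure on $(\mathbb S^{d-1})^n$. By Wendel (1962), the probability that $n$ independent uniform directions lie in some half-space through the origin, open or closed, is
$$\omega(n,d)=2^{1-n}\sum_{k=0}^{d-1}\binom{n-1}{k}.$$

## 3 Algorithm and problem formulation

### 3.1 Algorithm

Let $A=I_n+\epsilon B$, with step size $\epsilon>0$. The states evolve by
$$x_i^+=P_\gamma\Big(\sum_j a_{ij}x_j\Big).\tag{1}$$
Write $\theta_i=x_i/\|x_i\|$. *Consensus* means that $\theta_i(t)-\theta_j(t)\to0$ for all $i,j$. The following assumption makes (1) well defined.

**Assumption 1.** For all $i$, $\;a_{ii}\min\gamma>\sum_{j\ne i}a_{ij}\max\gamma$.

For given $B$ and $\kappa>1$, it holds for all $\gamma$ with $1\le\gamma\le\kappa$ once $\epsilon$ is small.

### 3.2 Problem formulation

Let $\mathsf P(A,\gamma)$ be the probability of consensus when $\theta(0)$ has law $\mu$. Under Assumption 1, consensus occurs whenever the initial states lie in an open half-space (Sidorenko and Thunberg, 2026a, Corollary 2). Hence
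$$\mathsf P(A,\gamma)\ge\omega(n,d).\tag{2}$$
The problem is to determine
$$\mathsf P_{\inf}(B)=\inf\{\mathsf P(I_n+\epsilon B,\gamma):\ \epsilon,\gamma\text{ satisfy Assumption 1}\}.$$

### 3.3 Radii as control inputs

With $r_i=\gamma(\theta_i)$, the algorithm reads
$$\theta_i^+=\frac{r_i\theta_i+\epsilon\sum_jb_{ij}r_j\theta_j}{\|r_i\theta_i+\epsilon\sum_jb_{ij}r_j\theta_j\|}=\theta_i+\epsilon V_i(\theta,r)+O(\epsilon^2),\tag{3}$$
where
$$V_i(\theta,r)=\sum_{j\in\mathcal N_i}b_{ij}\frac{r_j}{r_i}\Pi_i\theta_j$$
and $\Pi_i$ is the orthogonal projection onto $\theta_i^\perp$. We regard (3) as a control system with input $r$. Put $R_\kappa=(1,\kappa)^n$.

**Definition 1.** The set $\mathcal H_\kappa$ consists of the configurations $\theta$ for which $0$ is an interior point of the convex hull of $V(\theta,R_\kappa)$ in $\prod_i\theta_i^\perp$. A configuration is *surrounded* if, for every $i$, the vectors $\Pi_i\theta_j$, $j\in\mathcal N_i$, positively span $\theta_i^\perp$.

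**Lemma 1.**

1. *The sets $\mathcal H_\kappa$ are open and increase with $\kappa$. Their union is the set of surrounded configurations.*
2. *Suppose that the vectors $\Pi_i\theta_j$, $j\in\mathcal N_i$, linearly span $\theta_i^\perp$ for every $i$, and that $0\in\operatorname{conv}V(\theta,R_\kappa)$. Then $\theta\in\mathcal H_\kappa$.*

**Proof:** By separation, $\theta\notin\mathcal H_\kappa$ exactly when some unit vector $\eta\in\prod_i\theta_i^\perp$ makes
$$f(r)=\langle\eta,V(\theta,r)\rangle=\sum_{i\ne j}f_{ij}\frac{r_j}{r_i},\qquad f_{ij}=b_{ij}\langle\eta_i,\theta_j\rangle,$$
nonnegative on $R_\kappa$.

(1) This condition on $\theta$ is closed and becomes stronger as $\kappa$ grows. If $\theta$ is not surrounded, there is an $\eta$ with all $f_{ij}\ge0$, so $\theta$ lies in no $\mathcal H_\kappa$.

Conversely, suppose $\theta$ lies in no $\mathcal H_\kappa$. Compactness and scale invariance give one $\eta$ with $f\ge0$ for all positive $r$. Take $r_j=s$, $r_i=1/s$ and all other radii equal to $1$. Letting $s\to\infty$ gives $f_{ij}\ge0$. So $\theta$ is not surrounded.

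(2) Suppose $\eta$ exists. Since a convex combination of values of $f$ is zero, $f$ vanishes somewhere in $R_\kappa$. In the variables $\log r_i$ it satisfies $\Delta f=2f$, so the strong maximum principle gives $f\equiv0$. The monomials $r_j/r_i$ are linearly independent. Thus all $f_{ij}$ vanish and $\eta=0$, a contradiction. ∎

## 4 Preliminary results

Fix $B$, $\kappa>1$ and $\delta>0$, with $\mathcal H_\kappa\neq\emptyset$, and write $R=R_\kappa$. Let $\Omega$ be the open set of full measure on which all last coordinates $\chi_i=[\theta_i]_d$ are nonzero and $\theta_i\ne\pm\theta_j$ for $i\ne j$.

Choose a compact $K\subset\mathcal H_\kappa\cap\Omega$ with $\mu(K)>\mu(\mathcal H_\kappa)-\delta/2$. Choose $\delta_1\in(0,\delta/2)$ so that the closed $2\delta_1$-neighborhood $K'$ of $K$ lies in $\mathcal H_\kappa\cap\Omega$. A state is *near $K$* if it is within $\delta_1$ of $K$.

Constants do not depend on $\epsilon$ unless we say so, and $\epsilon$ is always sufficiently small. In particular, any state within $O(\epsilon)$ of a state near $K$ belongs to $K'$.

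### 4.1 Coordinates

Write $\theta_i=\chi_i(y_i,1)$ with $y_i\in\mathbb R^{d-1}$. The signs of the $\chi_i$ do not change along the trajectories considered here. We regard them as part of the state but omit them from the notation. A state is then $y\in E=E_1\oplus\dots\oplus E_n$, where $E_i=\mathbb R^{d-1}$.

Equation (3) becomes exactly $y^+=y+\epsilon W^\epsilon(y,r)$, where
$$W_i^\epsilon(y,r)=\frac{\sum_{j\in\mathcal N_i}b_{ij}r_j\chi_j(y_j-y_i)}{r_i\chi_i+\epsilon\sum_jb_{ij}r_j\chi_j}.\tag{4}$$
The field $W=W^0$ is $V$ in these coordinates:
$$W_i(y,r)=\sum_{j\in\mathcal N_i}\frac{r_j}{r_i}w_{ij},\qquad w_{ij}=b_{ij}\frac{\chi_j}{\chi_i}(y_j-y_i)\in E_i\setminus\{0\}.$$
Let $C_0\ge1$ bound $\|W^\epsilon\|$ on $K'\times[1,\kappa]^n$, and write $\partial_j=\partial/\partial r_j$.

### 4.2 Paths and traps

A *list* is a sequence $\mathbf r=(r(0),\dots,r(T-1))\in R^T$. Starting from $y$, it produces the trajectory $y+\epsilon Z^\epsilon(t)$, where
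$$Z^\epsilon(0)=0,\qquad Z^\epsilon(t+1)=Z^\epsilon(t)+W^\epsilon\big(y+\epsilon Z^\epsilon(t),r(t)\big).$$
The vector $Z^\epsilon(t)$ is real analytic in $(\epsilon,y,\mathbf r)$, also at $\epsilon=0$. We call $Z^0(T)=\sum_tW(y,r(t))$ the *sum* of the list.

Every vector $\partial_jW(y,r)$ belongs to
$$S_j(y)=E_j\oplus\bigoplus_{i:\,j\in\mathcal N_i}\mathbb Rw_{ij}.$$
A list is *rich* at $y$ if, for every $j$, the vectors $\partial_jW(y,r(t))$ span $S_j(y)$. This is an open condition on $(y,\mathbf r)$, since $\dim S_j(y)$ is constant. At a rich list, $\mathbf r\mapsto Z^0(T)$ is a submersion.

**Lemma 2.** *Every $y\in K'$ has a rich list.*

**Proof:** Let $\eta$ be orthogonal to $\partial_jW(y,r)$ for all $r\in R$. Then $\sum_{i,l}\langle\eta_i,w_{il}\rangle r_l/r_i$ does not depend on $r_j$. Hence all coefficients $\langle\eta_i,w_{ij}\rangle$ and $\langle\eta_j,w_{jl}\rangle$ vanish. The $w_{jl}$ span $E_j$ by Lemma 1, so $\eta\perp S_j(y)$. Thus finitely many values of $r$ span $S_j(y)$. Collect these values over all $j$. ∎

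The next lemma realizes any small displacement by a one-parameter family of paths. The parameter will be used to avoid obstacles.

**Lemma 3.** *There are constants $M\ge1$ and $c>0$ with the following property. For all $y\in K'$, $u\in E$ with $\|u\|\le1$, and small $\epsilon\ge0$, there are $T\le M$ and lists $\mathbf r_\sigma\in R^T$, $\sigma\in[0,1]$, such that:*

1. *Each $\mathbf r_\sigma$ is rich at $y$ and gives $Z^\epsilon(T)=u$. The map $\mathbf r\mapsto Z^\epsilon(T)$ is a submersion at $\mathbf r_\sigma$.*
2. *For all $i$ and $0\le t<t'\le T$ with $(t,t')\ne(0,T)$, the difference $\Delta(\sigma)=Z_i^\epsilon(t')-Z_i^\epsilon(t)$ satisfies $\|\Delta(\sigma)-\Delta(\sigma')\|\ge c|\sigma-\sigma'|$.*

**Proof:** First fix $y$, $u$ and $\epsilon=0$. Since $y\in\mathcal H_\kappa$, some finite set $F\subset W(y,R)$ has $0$ in the interior of its convex hull. Every vector is a nonnegative combination of $F$. Rounding the coefficients shows that every vector is within a fixed distance $\Lambda$ of a finite sum of elements of $F$.

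By Lemma 2, the sums of rich lists cover a ball. Concatenating sufficiently many rich lists, and at least three, we cover a ball of radius greater than $\Lambda$. Appending entries that give elements of $F$, we obtain a list with sum $u$ that contains three disjoint rich blocks.

Let $\mathcal K$ be the kernel of the differential of $Z^0(T)$ at this list, and consider one of the differences $\Delta$. The interval $[t,t')$ cuts at most two blocks. So one block lies entirely inside the interval or entirely outside it. Choose a time index on the other side, and vary $r_j$ there for some $j\in\mathcal N_i$. Cancel the first-order change of $Z^0(T)$ by a variation within the block. This gives an element of $\mathcal K$ on which the derivative of $\Delta$ is $\pm w_{ij}/r_i\ne0$.

A vector space is not a finite union of proper subspaces. Hence one element of $\mathcal K$ gives a nonzero derivative for every $\Delta$. By the implicit function theorem it is tangent to a curve of solutions of $Z^\epsilon(T)=u$, and this curve extends smoothly to nearby $(\epsilon,y,u)$. Shortening and reparametrizing the curve gives (1) and (2) locally. Compactness of $K'\times\{\|u\|\le1\}$ makes the constants uniform. ∎

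We now close such a path and stabilize it, with each radius depending only on the agent's own position.

**Lemma 4.** *Let $y^*\in K'$ and $\rho>0$. There exist $T\le M$, numbers $0<\nu<\rho^*\le\rho$, and $T$-periodic sequences of points $\zeta(t)\in E$ and of affine functions $h_{i,t}:E_i\to\mathbb R$ with the following properties. Let $Q_{i,t}$ be the closed ball of radius $\rho^*$ about $\zeta_i(t)$.*

1. *We have $\zeta(0)=0$ and $\|\zeta(t)\|\le C_0M$. For each $i$, the balls $Q_{i,0},\dots,Q_{i,T-1}$ are disjoint, and $1+\nu<h_{i,t}<\kappa-\nu$ on $Q_{i,t}$.*
2. *Suppose that $\|z(0)\|<\nu$ and that, as long as $z(t)\in\prod_iQ_{i,t}$,*
$$|r_i(t)-h_{i,t}(z_i(t))|\le\nu\ \text{ for all }i,\qquad\|z(t+1)-z(t)-W(y^*,r(t))\|\le\nu.$$
*Then $z(t)\in\prod_iQ_{i,t}$ for all $t\ge0$.*

**Proof:** Apply Lemma 3 with $y=y^*$, $u=0$ and $\epsilon=0$, and choose $\sigma$ so that no $\Delta(\sigma)$ vanishes. Call the list $\bar r(t)$ and put $\zeta(t)=Z^0(t)$. Each agent visits $T$ distinct points before returning to $0$.

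By richness, there are linear functionals $k_{j,t}$ on $E_j$ such that
$$\sum_{t=0}^{T-1}k_{j,t}(e)\,\partial_jW(y^*,\bar r(t))=-e\qquad\text{for all }e\in E_j.$$
Put $h_{j,t}(z_j)=\bar r_j(t)+\tau k_{j,t}(z_j-\zeta_j(t))$. Consider the closed loop $z^+=z+W(y^*,r)$ with $r_j=h_{j,t}(z_j)$. Its period map fixes $0$ and has derivative $(1-\tau)I+O(\tau^2)$ there. Fix $\tau>0$ so that this derivative is a strict contraction.

Choose $\rho^*$ so that the balls are disjoint and $1<h_{i,t}<\kappa$ on them. The period map sends a small closed ball about $0$ into its interior, with all intermediate images interior to the sets $\prod_iQ_{i,t}$. These finitely many inclusions survive perturbations of sufficiently small size $\nu$. Iterating over periods proves (2). ∎

We call these data a *trap* at $y^*$. Its *domain* is the open neighborhood of $y^*$ on which $\|W(y,r)-W(y^*,r)\|<\nu/2$ for all $r\in[1,\kappa]^n$.

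### 4.3 A randomized system

Let $\rho\in(0,1/2)$; it will be fixed in Lemma 5. Choose finitely many traps whose domains cover $K'$. A *label* is a pair consisting of one of these traps and an index $i$.

Fix a bounded box in $\mathbb R^{d-1}$ whose interior contains all $y_i$ with $y\in K'$. The points of the lattice $10C_0M\epsilon\,\mathbb Z^{d-1}$ in this box are called *sites*. Assign the labels to the sites cyclically along the first coordinate axis. Every label then occurs within $O(\epsilon)$ of every $y_i$.

At a site $p$ labeled by a trap and an index $i$, place the *patches* $p+\epsilon Q_{i,t}$, $0\le t<T$. Patches of different sites are at least $6C_0M\epsilon$ apart. Consequently:

- a ball of radius $2C_0M\epsilon$ meets at most $M$ patches;
- no agent can move between patches of different sites in one step.

For $q$ in the patch $p+\epsilon Q_{i,t}$, let
$$h(q)=h_{i,t}\big((q-p)/\epsilon\big),\qquad J(q)=[h(q)-\nu,\ h(q)+\nu],$$
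with the $\nu$ of that trap. Everywhere else, let $J=[1,\kappa]$. We identify $y_i$ with the line through $\theta_i$, so $J$ is defined on projective space.

An agent is *free* if it is in no patch. A trajectory of (3) is *admissible* if $r_i(t)\in J(y_i(t))$ for all $i,t$. In the *randomized system*, each $r_i(t)$ is drawn uniformly from $J(y_i(t))$, using fresh independent randomness.

For a tuple of sites $p=(p_1,\dots,p_n)$ and a sign pattern, let $\mathcal C_p$ be the compact set of states in which each agent $i$ is in a patch of $p_i$. Let $\mathcal P_p\subset\mathcal C_p$ be the set of states from which every admissible trajectory stays in $\mathcal C_p$ forever. Finally, let $\mathcal P$ be the union of the interiors of the sets $\mathcal P_p$.

**Lemma 5.** *If $\rho$ is small enough, there are constants $N$ and $\pi_0>0$ with the following property. From any state near $K$ with at least one free agent, the randomized system visits $\mathcal P$ within $N$ steps with probability at least $\pi_0$.*

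**Proof:** Let $\epsilon D_i$ be the distance from $y_i$ to the nearest patch center. Agent $i$ is free if $D_i>\rho$.

*Step 1: freeing all agents.* There is $C\ge1$, independent of $\rho$ and of the traps, such that for $0<\lambda'\le\lambda/2$ and $\lambda\le1$,
$$\Pr[D_i^+\le\lambda']\le\begin{cases}C\lambda'&\text{if some }j\in\mathcal N_i\text{ is free},\\ C\lambda'/\lambda&\text{if }D_i>\lambda>\rho.\end{cases}\tag{5}$$

In the first case, condition on all radii except $r_j$. We have $\partial_jW_i^\epsilon=w_{ij}/r_i+O(\epsilon)$. So, as $r_j$ varies, the component of $W_i^\epsilon$ along $w_{ij}$ moves with speed bounded below. At most $M$ centers are within reach, which gives the bound.

In the second case, agent $i$ is free, and we condition on all radii except $r_i$. By (4), $W_i^\epsilon=U/\ell(r_i)$, where $U$ is a fixed vector, $\ell$ is affine, and $|\ell|$ and $|\ell'|$ are bounded above and below. If $\|W_i^\epsilon\|\le\lambda/2$ for all $r_i$, then $D_i^+>\lambda/2$ with certainty. Otherwise $\|U\|$ is at least a constant times $\lambda$, and so is the speed at which $W_i^\epsilon$ moves along the line $\mathbb RU$. This proves (5).

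Put $\beta=1/(2nC)$ and fix
$$\rho<\min\Big\{\frac{\beta^n}{2},\ \frac1{16nM},\ \frac c{4nM^2}\Big\}.\tag{6}$$
The right-hand side does not depend on the traps, so the choice is not circular.

Let $\mathcal A_k$ be the set of agents with $D_i>\beta^k$ after $k$ steps. The free agent is a neighbor of some agent, so $\mathcal A_1\ne\emptyset$ with probability at least $1/2$. For $k<n$, (5) shows that, with conditional probability at least $1-nC\beta=1/2$, the set $\mathcal A_{k+1}$ contains $\mathcal A_k$ and every agent with a neighbor in $\mathcal A_k$. By strong connectivity, with probability at least $2^{-n}$ all agents have $D_i>2\rho$ after $n$ steps. Call such a state *clear*.

*Step 2: traveling to a trap.* Let $y$ be the clear state reached. Choose a trap whose domain contains $y$. For each $i$, choose a site $p_i$ within $O(\epsilon)$ of $y_i$ labeled by this trap and $i$. For small $\epsilon$ we have $\|W^\epsilon(\cdot,r)-W(y^*,r)\|\le\nu$ on $\mathcal C_p$. By Lemma 4, the open ball of radius $\epsilon\nu$ about $p$ lies in $\mathcal P_p$, and hence in $\mathcal P$.

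Join $y$ to $p$ by a bounded number of waypoints spaced at most $\epsilon/2$ apart. Move each block of each intermediate waypoint by at most $\epsilon/(4n)$ to make that waypoint clear. This is possible because $M$ balls of diameter $4\rho$ cannot cover a segment of length $1/(4n)$. Consecutive waypoints are now at most $\epsilon$ apart.

Connect consecutive waypoints using Lemma 3. For a given agent, intermediate time and center, the parameters $\sigma$ that bring the agent within $2\rho\epsilon$ of the center form a set of diameter at most $4\rho/c$. At most $nM^2$ such triples matter. By (6), some $\sigma$ avoids all these sets.

We have obtained a planned trajectory from $y$ to $p$, of length at most a constant $N'$, whose states before the last are all clear. Radii within $\tau$ of the planned ones change it by $O(\epsilon\tau)$, by the discrete Gronwall inequality. Fix $\tau<\kappa-1$ so that this error is less than $\epsilon\nu$ for every trap. Since $\nu<\rho$, all agents then remain free until the trajectory ends in $\mathcal P$. Such radii are drawn with probability at least $(\tau/\kappa)^{nN'}$. ∎

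All agents may also sit in patches that do not belong to one trap. The next lemma shows that this is harmless.

**Lemma 6.** *From a state near $K$ in $\mathcal C_p$, the randomized system almost surely leaves $\mathcal C_p$ or visits the interior of $\mathcal P_p$.*

**Proof:** Let $\mathcal O$ be the union of the complement of $\mathcal C_p$ and the interior of $\mathcal P_p$. We claim that from every $y\in\mathcal C_p$ some admissible trajectory reaches the open set $\mathcal O$. For $y\notin\mathcal P_p$ this holds by definition.

For $y\in\mathcal P_p$, take $T$ from Lemma 3 and consider the list of length $T$ generated by $r_i=h(y_i)$. Every sufficiently close list is admissible. This follows by induction, because admissible trajectories from $y$ stay in $\mathcal C_p$, where $h$ is continuous. The endpoints of all these lists lie in $\mathcal P_p$. The endpoint map is analytic on the connected set $R^T$ and is a submersion somewhere. It is therefore a submersion on a dense set, so one of these endpoints is interior to $\mathcal P_p$. This proves the claim.

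On $\mathcal C_p$, write $r_i=h(y_i)+\nu_i\xi_i$, with $\xi$ uniform in $[-1,1]^n$. The next state is continuous in $(y,\xi)$. So if a finite sequence of $\xi$'s leads $y$ into $\mathcal O$, then nearby sequences lead nearby states into $\mathcal O$ no later. By compactness, the probability of reaching $\mathcal O$ within some fixed time is bounded below on $\mathcal C_p$. The time and the bound may depend on $\epsilon$. The Markov property completes the proof. ∎

Say that a trajectory is *captured by time $N_1$* if $\theta(0)\in K$ and, for some $t\le N_1$,
$$\theta(t)\in\mathcal P\quad\text{and}\quad\|\theta(s)-\theta(0)\|<\delta_1\ \text{ for all }s\le t.$$
Each $\mathcal C_p$ has diameter $O(\epsilon)$. Hence every captured admissible trajectory satisfies
$$\sup_{t\ge0}\|\theta(t)-\theta(0)\|<\delta.\tag{7}$$

**Proposition 1.** *For every small $\epsilon$ there is $N_1$ such that the randomized system, with $\theta(0)$ of law $\mu$, is captured by time $N_1$ with probability greater than $\mu(\mathcal H_\kappa)-\delta$.*

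**Proof:** Start in $K$ and divide time into rounds. If no agent is free, a round begins by waiting until the state is in $\mathcal P$ or some agent is free. The wait is almost surely finite by Lemma 6. However long it lasts, the state moves by only $O(\epsilon)$. Unless $\mathcal P$ has been reached, the round continues with the $N$ steps of Lemma 5.

Each round thus moves the state by $O(\epsilon)$ and visits $\mathcal P$ with conditional probability at least $\pi_0$. Choose $k$ with $(1-\pi_0)^k<\delta/2$. For small $\epsilon$, the first $k$ rounds move the state by less than $\delta_1$. So the probability of eventual capture is at least $\mu(K)-\delta/2>\mu(\mathcal H_\kappa)-\delta$. Now take $N_1$ large. ∎

## 5 Main results

We first remove the randomness.

**Theorem 1.** *Let $B$ be a coupling matrix, $\kappa>1$ and $\delta>0$. For every sufficiently small $\epsilon>0$ there is an even polynomial $\gamma$, with $1<\gamma<\kappa$ on $\mathbb S^{d-1}$, such that algorithm (1) with $A=I_n+\epsilon B$ satisfies*
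$$\mu\Big\{\theta(0):\ \sup_{t\ge0}\|\theta(t)-\theta(0)\|<\delta\Big\}>\mu(\mathcal H_\kappa)-\delta.\tag{8}$$
*The same holds for every directional function sufficiently close to $\gamma$ in the uniform norm.*

**Proof:** We may assume $\mathcal H_\kappa\ne\emptyset$. Fix $\epsilon$ and $N_1$ as in Proposition 1. We make three replacements. Each keeps all trajectories admissible and lowers the probability of capture by time $N_1$ by an arbitrarily small amount. Then (8) follows from (7).

*A measurable function.* Stop the randomized system at time $N_1$ or when it ceases to be near $K$. Before it stops, the points $y_i(t)$ are almost surely pairwise distinct. At equal times this holds because $K'\subset\Omega$. At different times it holds because, given the past and the other radii, $y_i(t+1)$ is an injective function of $r_j(t)$ for $j\in\mathcal N_i$, and $r_j(t)$ has a density.

Partition projective space into finitely many Borel cells, and attach to each cell an independent uniform variable $\xi\in(0,1)$. On that cell put
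$$g(q)=(1-\xi)\min J(q)+\xi\max J(q).$$
Run (3) with $r_i=g(y_i)$, revealing the variable of a cell when it is first used. This process can be coupled with the randomized system until some cell is used twice. The probability that this happens before stopping tends to zero with the diameter of the cells. By Fubini's theorem, some realization of $g$ has capture probability greater than $\mu(\mathcal H_\kappa)-\delta$. It satisfies $g(q)\in\operatorname{int}J(q)$ everywhere.

*A continuous function.* For this $g$, add up the laws of the lines through $\theta_i(t)$, over all $i$ and $t\le N_1$. Lusin's theorem for this finite measure gives a compact set $F$ such that $g|_F$ is continuous and, with probability arbitrarily close to one, all these lines lie in $F$.

On each patch, use Tietze's theorem to extend $g-h$ from the part of $F$ in that patch, with values in a compact subinterval of $(-\nu,\nu)$. Adding $h$ back, and keeping $g$ on $F$, gives a continuous function on the union of $F$ and the patches. Extend it to projective space with values in $(1,\kappa)$. The result is an even directional function $\gamma_0$ with values in $\operatorname{int}J$. Trajectories that stay in $F$ up to time $N_1$ are unchanged up to that time.

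*A polynomial.* There are finitely many patches, and they are compact. So every directional function close enough to $\gamma_0$ generates only admissible trajectories. For a fixed initial state, the first $N_1$ steps depend continuously on the directional function, and capture is an open condition on these steps. By Fatou's lemma, the capture probability is lower semicontinuous at $\gamma_0$. Hence (8) holds on an open neighborhood of $\gamma_0$. By the Weierstrass theorem, this neighborhood contains an even polynomial. ∎

**Remark 1.** The set $\mathcal H_\kappa$ is essentially the largest that can be frozen. Almost every $\theta\notin\mathcal H_\kappa$ has $0\notin\operatorname{conv}V(\theta,R_\kappa)$. Indeed, almost surely each family $\{\Pi_i\theta_j\}_{j\in\mathcal N_i}$ is linearly independent or spanning. If one is independent the claim is clear, and otherwise it follows from Lemma 1(2).

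For $1<\kappa'<\kappa$, scale invariance then gives an $\eta$ with $\langle\eta,V(\theta,r)\rangle>0$ on $[1,\kappa']^n$. By (3), for small $\epsilon$ the quantity $\langle\eta,\theta(t)\rangle$ increases by at least a fixed amount at each step taken close to $\theta$. So no choice of radii in $[1,\kappa']$, even a centralized and time-varying one, keeps the trajectory close to $\theta$.

We can now solve the problem of Section 3.2 for complete graphs.

**Theorem 2.** *If all off-diagonal entries of $B$ are positive, then*
$$\mathsf P_{\inf}(B)=\omega(n,d).$$
*For every coupling matrix,*
$$\omega(n,d)\le\mathsf P_{\inf}(B)\le\sum_{i=1}^n\omega(|\mathcal N_i|,d-1).\tag{9}$$
*Both statements remain true if the infimum is restricted to even polynomials $\gamma$.*

**Proof:** The lower bound is (2). A trajectory satisfying (7) cannot reach consensus unless $\|\theta_1(0)-\theta_2(0)\|\le2\delta$. The probability of the latter event tends to zero with $\delta$. So Theorem 1 gives
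$$\inf_{\epsilon,\ 1<\gamma<\kappa}\mathsf P(I_n+\epsilon B,\gamma)\le1-\mu(\mathcal H_\kappa).\tag{10}$$
Let $\kappa\to\infty$. By Lemma 1, $\mathsf P_{\inf}(B)$ is at most the probability that $\theta$ is not surrounded.

Directions that lie in no closed half-space positively span $\mathbb R^d$, so their projections positively span each $\theta_i^\perp$. On the complete graph they are therefore surrounded. This gives the upper bound $\omega(n,d)$.

On a general graph, condition on $\theta_i$. The directions of the vectors $\Pi_i\theta_j$, $j\in\mathcal N_i$, are independent and uniform in $\theta_i^\perp$. They fail to span it positively with probability $\omega(|\mathcal N_i|,d-1)$. A union bound gives (9). ∎

For example, for twenty fully connected agents in $\mathbb R^3$, the infimum is $191/2^{19}<0.0004$. The function $v(X_0)X_0$ can thus vanish on more than $99.9\%$ of the initial states.

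Since $\omega(n,d)$ is a binomial tail, the worst case on complete graphs has a sharp threshold at $n=2d$. As $d\to\infty$, it tends to one if $\limsup n/d<2$ and to zero if $\liminf n/d>2$. Sparse graphs can be frozen too. For fixed $d$ and $\alpha>0$, (9) gives $\mathsf P_{\inf}(B)\to0$ as $n\to\infty$ whenever every agent has at least $(1+\alpha)\log_2n$ neighbors.

With equal weights, the boundary hardly needs to differ from the round one.

**Corollary 1.** *Fix $d$, let $B=\mathbf 1_{n,n}/n$, and let $\kappa_n>1$ satisfy $\sqrt n(\kappa_n-1)\to\infty$. There are step sizes $\epsilon_n\in(0,1/2)$ and even polynomials $\gamma_n$, with $1<\gamma_n<\kappa_n$ on $\mathbb S^{d-1}$, such that Assumption 1 holds and $\mathsf P(I_n+\epsilon_nB,\gamma_n)\to0$.*

**Proof:** Let $\bar\theta=\frac1n\sum_j\theta_j$ and $S=\frac1n\sum_j\theta_j^\top\theta_j$. In probability, $S\to I_d/d$ and $\|\bar\theta\|=O(n^{-1/2})$. The numbers $r_j=1-\bar\theta S^{-1}\theta_j^\top$ satisfy $\sum_jr_j\theta_j=0$, so $V(\theta,r)=0$. Also $\max_j|r_j-1|=O(n^{-1/2})$ in probability.

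With probability tending to one, a multiple of $r$ therefore lies in $R_{\kappa_n}$. Lemma 1(2) gives $\mu(\mathcal H_{\kappa_n})\to1$. Now apply (10), in which $\epsilon$ may be taken arbitrarily small. ∎

The boundaries in Corollary 1 are symmetric and may converge to the Euclidean sphere. Our last theorem shows that they cannot be convex.

**Theorem 3.** *Let the star boundary be the unit sphere of any norm $\mathsf N$ on $\mathbb R^d$, and let $A=I_n+\frac\epsilon n\mathbf 1_{n,n}$ with $0<\epsilon<1/2$. Then (1) is well defined and reaches consensus from almost every initial state.*

**Proof:** Let $\bar x=\frac1n\sum_ix_i$ and $\lambda_i=\mathsf N(x_i+\epsilon\bar x)$. Then $|\lambda_i-1|\le\epsilon\mathsf N(\bar x)\le\epsilon$, and the update is $\lambda_ix_i^+=x_i+\epsilon\bar x$. Averaging gives
$$(1+\epsilon)\bar x=\frac1n\sum_i\lambda_ix_i^+=\bar x^++\frac1n\sum_i(\lambda_i-1)x_i^+.\tag{11}$$
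Hence $\mathsf N(\bar x^+)\ge\mathsf N(\bar x)$. Almost surely $\bar x(0)\ne0$, and then $\mathsf N(\bar x(t))$ increases to a limit $a>0$.

*Step 1: limit points.* Every limit point lies on a two-sided trajectory along which $\mathsf N(\bar x)=a$. On such a trajectory, let $\ell$ be a functional of dual norm one with $\ell(\bar x)=a$ at some time. Applying $\ell$ to (11) forces
$$\ell(\bar x^+)=a,\qquad\ell(x_i^+)=s_i\in\{\pm1\},\qquad\lambda_i=1+\epsilon as_i.$$
It follows that $\ell(x_i)=s_i$ as well. The compact sets of such functionals increase with time, so one $\ell$ works at all times. Thus $s=(s_1,\dots,s_n)$ is constant and $a=\frac1n\sum_is_i$.

The matrix $\hat X$ with rows $\hat x_i=s_ix_i$ satisfies $\hat X^+=G\hat X$, where
$$G=\operatorname{diag}(1+\epsilon as_i)^{-1}\hat A,\qquad\hat A=I_n+\tfrac\epsilon ns^\top s.$$
The matrix $G$ has unit row sums and is similar to a symmetric matrix. Vectors with zero sum supported on one sign class are eigenvectors, with eigenvalues $1/(1\pm\epsilon a)$. If both signs occur, the eigenvalues on the vectors that are constant on each class are $1$ and
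$$\frac{1+\epsilon}{1-\epsilon^2a^2}>1.\tag{12}$$
In all cases, $1$ is a simple eigenvalue and the only one on the unit circle. So a bounded two-sided solution has equal rows.

Every limit point therefore belongs to one of the sets
$$\mathcal F_s=\{x_i=s_iu\text{ for all }i:\ \mathsf N(u)=1\},\qquad\textstyle\sum_is_i>0.$$
These are finitely many disjoint compact sets of fixed points, so the trajectory approaches just one of them. If all $s_i=1$, this is consensus. It remains to show that, for fixed $s$ with both signs, almost no trajectory approaches $\mathcal F_s$.

*Step 2: trajectories near $\mathcal F_s$.* Near a point of $\mathcal F_s$, choose linear coordinates such that $\hat x_i=\phi(y_i)(y_i,1)$, with $\phi$ positive and Lipschitz. Let $y^0$ be the coordinates of that point. The update is
$$y^+=\Psi(y)=G(y)y,\qquad[G(y)]_{ij}=\frac{\hat a_{ij}\phi(y_j)}{\sum_k\hat a_{ik}\phi(y_k)}.$$
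Since $G(y)$ has unit row sums and $G(y^0)=G$,
$$\Psi(y)-Gy=(G(y)-G)(y-y^0).$$
Both factors are Lipschitz and vanish at $y^0$. So $\Psi-G$ has an arbitrarily small Lipschitz constant near $y^0$.

Split $y=y^{\rm s}+y^{\rm c}+y^{\rm u}$ according to the eigenvalues of $G$ below, equal to and above $1$. Use the maximum norm $|\cdot|$ in an eigenbasis, and let $U$ be a small open ball about $y^0$. The point $y^{\rm c}$ has equal rows and is fixed by $\Psi$. Put $e=y-y^{\rm c}$. For constants $g_1<1<g_2$ and an arbitrarily small $\eta>0$, we have on $U$
$$|(y^+)^{\rm s}|\le g_1|y^{\rm s}|+\eta|e|,\qquad|(y^+)^{\rm u}|\ge g_2|y^{\rm u}|-\eta|e|,\qquad|y^+-y|=O(|e|).$$

During a stay in $U$, the quantity $|e|$ decreases geometrically as long as $|y^{\rm u}|\le|y^{\rm s}|$. Once this inequality fails, it continues to fail and $|e|$ grows geometrically. The total distance traveled during the stay is therefore $O(\max|e|)$.

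Cover $\mathcal F_s$ by finitely many such balls. A trajectory approaching $\mathcal F_s$ has a limit point in one of them, and $|e|\to0$ along its visits to that ball. By the distance bound, it eventually stays in that ball.

Now let $z$ be the difference of two trajectories that stay in $U$ forever. If $|z^{\rm u}|>|z^{\rm s}+z^{\rm c}|$, the same estimates show that this inequality persists and $|z^{\rm u}|$ grows geometrically, which is impossible. So the states that stay in $U$ forever lie on a Lipschitz graph over the components $y^{\rm s}+y^{\rm c}$. By (12), this graph has positive codimension and hence measure zero.

*Step 3: preimages of null sets.* It suffices to show that the update has a Lipschitz inverse on its image. Take two states $X,X'$ and put
$$\Delta=\max_i\mathsf N\big(x_i^+-(x_i')^+\big),\qquad b=\mathsf N(\bar x-\bar x').$$
For a given $i$, suppose without loss of generality that $\lambda_i'\ge\lambda_i$. Let $\ell$ have dual norm one and satisfy $\ell(x_i)=1$. Then $\ell(x_i^+)\ge(1-\epsilon)/(1+\epsilon)$. Substituting $x_i=\lambda_ix_i^+-\epsilon\bar x$, and its analogue for $x_i'$, into $\ell(x_i'-x_i)\le0$ gives
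$$|\lambda_i'-\lambda_i|\le\frac{1+\epsilon}{1-\epsilon}(\epsilon b+2\Delta).$$
The first equality in (11) now yields $b\le\frac\epsilon{1-\epsilon}b+O(\Delta)$. Since $\epsilon<1/2$, we get $b=O(\Delta)$, and then $\mathsf N(x_i-x_i')=O(\Delta)$.

Preimages of null sets are therefore null. The initial states that approach $\mathcal F_s$ lie in countably many preimages of the graphs from Step 2, so they form a null set. ∎

## 6 Conclusions

On complete graphs, the half-space condition gives the best lower bound on the probability of consensus that is valid for all star boundaries and step sizes. A finely corrugated boundary can freeze nearly all other initial states, even when it is analytic, symmetric and shared by all agents. With equal weights, symmetry together with convexity rules this out and gives consensus almost surely.

The freezing boundary depends on the step size. Its construction is probabilistic and gives no explicit bound on $\epsilon$ or on the degree of $\gamma$. For graphs that are not complete, Theorem 2 gives only bounds in general, and the exact value of $\mathsf P_{\inf}(B)$ remains open.
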